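# Exact K-means++ using a single Gossip broadcast for clustering decentralized data

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-means++ draws K codewords in turn, and each draw depends on the whole dataset and on all earlier draws. We show that its output can nevertheless be computed exactly, in real arithmetic, from a randomized sketch. For any fixed dataset in any metric space, the sketch holds O(K) samples in expectation. Sketches can be merged in any order and any number of times without changing the output. Exact K-means++ therefore needs only one pass over a stream, or one broadcast in a network. With uniform push Gossip on N fully connected nodes, all nodes hold the centralized K-means++ codebook with probability at least 1 − δ after 2 ln N + 2 ln(K/δ) + 7 messages per node on average. The term 2 ln N is optimal in this model. A variant with messages of fixed size O(K log(K/δ)) is exact with probability at least 1 − δ.

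## I. INTRODUCTION

When data is collected by many devices, a clustering protocol should give every device the result that one machine would compute from all the data. It should also use few and short messages. These goals seem to conflict, because the usual clustering algorithms are sequential and each of their steps consults the whole dataset.

Let $X$ be a set of $n$ samples in $\mathbb R^D$, with distance $d$. A codebook $\mathcal M=\{\mu_1,\dots,\mu_K\}$, with $K\ge2$, is evaluated by its squared error

$$\Phi(\mathcal M)=\sum_{x\in X}d(x,\mathcal M)^2=n\cdot\mathrm{MSE}(\mathcal M).\tag{1}$$

We write $\Phi^\star$ for the minimum. The samples are split arbitrarily into local datasets $X^{(1)},\dots,X^{(N)}$ held by $N$ nodes.

Fellus, Picard and Gosselin [1] call exact agreement with the centralized algorithm *zero mismatch*. They bound the number of Gossip messages that achieves it for one Lloyd iteration. Their bound depends on a margin of the data and is paid again at every iteration, and the final codebook has no approximation guarantee. They close by suggesting that consistency can be guaranteed with fewer messages.

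In this paper we obtain zero mismatch for a *complete* centralized algorithm, K-means++ [2], at the price of a single broadcast. The dependence between its K draws is commonly seen as the obstacle to distributing it [3]. We show that this dependence requires no interaction, and that O(K) samples in expectation carry all the information needed. Our results concern K-means++ itself, and not the Lloyd iterations that may follow it. We assume exact real arithmetic throughout.

After reviewing earlier work in section II, we describe the algorithm in section III. In section IV we prove that it is exact, and we bound the size and the number of its messages. Section V gives a variant with messages of fixed size. It also obtains $(1+\varepsilon)$-optimal Euclidean codebooks in one broadcast, with constant probability, larger messages and exponential local computation. Section VI concludes.

## II. RELATED WORK

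We first recall K-means++ and the attempts to reduce its number of passes. We then discuss distributed clustering and the kind of aggregation that our protocol uses.

### A. Centralized approaches

K-means++ draws $\mu_1$ uniformly from $X$. Given $\mathcal M_{k-1}=\{\mu_1,\dots,\mu_{k-1}\}$, it draws

$$\mathbb P[\mu_k=x]=d(x,\mathcal M_{k-1})^2/\Phi(\mathcal M_{k-1}),\tag{2}$$

and it stops early if the error reaches zero. In $\mathbb R^D$, its output satisfies $\mathbb E\,\Phi\le8(\ln K+2)\Phi^\star$ [2].

A direct implementation makes K passes. The parallel variant K-means∥ [3] has a different output law, and needs $\Theta(\log n/\log\log n)$ rounds in the worst case for polynomially bounded distances [4]. Markov chain methods approximate the law [6].

The closest work is the exponential race of Makarychev, Reddy and Shan [5]. It keeps the exact law, and its bound on the number of passes is logarithmic in the ratio between the optimal errors for one and for K codewords. We reduce this to one pass.

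Other streaming algorithms approximate the optimum without reproducing K-means++ [7], [8], [9]. Adaptive sampling has also been simulated approximately in one pass for distances to a subspace [10]. We know of no earlier exact one-pass implementation of K-means++ in small memory.

### B. Distributed clustering strategies

**Iterative methods.** These communicate at every optimization step [1], [11], [12]. They approach a local minimum, whose error can be arbitrarily larger than $\Phi^\star$.

**Coreset methods.** These reach $(1+\varepsilon)\Phi^\star$ by assembling a weighted summary, using a coordinator, a spanning tree or flooding [13], [14]. Weighted summaries can be merged [15], but the merged datasets must be disjoint. In a Gossip network, the same sample reaches a node along many paths.

### C. Duplicate-insensitive aggregation using Gossip protocols

A minimum is unaffected by repeated or reordered messages. Minima of random priorities are therefore a classical tool for estimating sums in networks [16], [17]. Cohen [18] uses one priority per sample to serve many objectives at once, and Cohen, Chechik and Kaplan [19] apply this idea to estimating clustering costs. Our sketch belongs to this family.

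We borrow three more ideas. Reusing one exponential clock while its rate changes is the next reaction method of chemical kinetics [20]. Our pruning order is that of the Johnson–Mehl growth model [21], and it is related to the random replacement balls that Fotakis uses for facility location [22]. The scan in Algorithm 2 follows Plesník's heuristic for weighted K-center [23]. Our contribution is to show that this pruning loses no K-means++ codeword, whatever data arrives later, and that it keeps only O(K) samples in expectation.

## III. GOSSIP K-MEANS++ ALGORITHM

Every node runs Algorithm 1. The nodes need no shared randomness, clock or leader.

```
Algorithm 1: Gossip K-means++ (at node i)
1  Draw an independent priority E_x ~ Exp(1) for each x in X^(i)
2  (λ, S) ← Reduce(∞, X^(i))
3  Run concurrently:
4     Emission:   send (λ, S) to a neighbor
5     Reception:  on receiving (λ', S'),
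                     (λ, S) ← Reduce(min(λ, λ'), S ∪ S')
6  At any time, the local codebook is Race(S)
```

### A. Local sketching (step 1)

A priority travels with its sample. Priorities are almost surely positive and distinct, so they also identify samples that share a location. We write $a_x=\sqrt{E_x}$.

Given a *slope* $\lambda\in[0,\infty]$, we say that $y$ *dominates* $x$ if

$$a_y+\lambda\,d(x,y)<a_x,\tag{3}$$

with $\infty\cdot0=0$. This relation is transitive by the triangle inequality. The *front* $F_\lambda(Y)$ consists of the samples of $Y$ that no sample of $Y$ dominates. It grows with $\lambda$, and it has at most one sample per location.

The *critical slope* of $Y$ is

$$\lambda^\star(Y)=\min_{P\subseteq Y,\ |P|=K}\ \ \max_{x\ne y\in P}\ \frac{a_x+a_y}{d(x,y)}.\tag{4}$$

It is infinite if $Y$ has fewer than K locations, and it can only decrease when $Y$ grows.

To picture these definitions, put a ball of radius $a_x/\lambda$ around each sample. A sample is dominated when its ball strictly contains another ball. The critical slope is the first one at which K balls no longer overlap.

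A *sketch* of $Y$ is a pair $(\lambda,F_\lambda(Y))$ with $\lambda^\star(Y)\le\lambda\le2\lambda^\star(Y)$. The slack of a factor 2 allows it to be computed in polynomial time.

```
Algorithm 2: Reduce(λ0, U)
   Scan(ν): visit U by increasing priority, and keep x if
            ν·d(x,p) ≥ a_x + a_p for every p already kept.
            The scan succeeds if it keeps at least K samples.
1  Sort the distinct finite ratios (a_x + a_y)/d(x,y), together with 0
2  If the scan fails at the largest value, set ν ← ∞
3  Otherwise find by bisection two consecutive values ν⁻ < ν
      such that Scan(ν⁻) fails and Scan(ν) succeeds
4  λ ← min(λ0, ν);  return (λ, F_λ(U))
```

### B. Gossip aggregation (step 2)

A node merges every incoming sketch into its own, and sending leaves its state unchanged. Messages may be lost, delayed, duplicated or reordered.

For the analysis, let $Y^{(i)}$ be the data that node $i$ has *heard of*. Initially $Y^{(i)}=X^{(i)}$. Each received message adds the set that its sender had heard of at emission. Under a given schedule of messages, no protocol can make node $i$ depend on data outside $Y^{(i)}$.

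### C. Codebook extraction (step 3)

The codebook is a deterministic function of the samples and their priorities. Each sample accumulates a *load*, at a rate equal to its squared distance to the current codebook. It *wins*, and becomes a codeword, when its load reaches its priority.

```
Algorithm 3: Race(Y)
1  μ_1 ← the sample of lowest priority;  s_1 ← its priority
2  ℓ_1(x) ← s_1 for all x
3  For k = 2..K, as long as some x has d(x, M_{k-1}) > 0:
4     s_k ← minimum over such x of (E_x − ℓ_{k-1}(x)) / d(x, M_{k-1})²
5     μ_k ← the minimizer (ties go to the lower priority)
6     ℓ_k(x) ← ℓ_{k-1}(x) + s_k·d(x, M_{k-1})² for all x
7  Return (μ_1, μ_2, ...)
```

## IV. CONVERGENCE ANALYSIS

We show that the race is K-means++ and that a sketch never loses a winner. We then bound the size and the number of messages. The exactness and size results hold in any metric space. Full proofs are in Appendix A.

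Write $L_k=\sum_{x\in Y}\ell_k(x)$ and $\lambda_k=\sqrt{s_2+\dots+s_k}$, with $\lambda_1=0$.

**Lemma IV.1** *Let $Y$ be a fixed nonempty dataset.*

*(a) Race$(Y)$ has the law of K-means++ on $Y$. For each step $k$ of the race, $L_k$ is a sum of $k$ independent Exp(1) variables. Given $(\mu_j,s_j)_{j\le k}$, the residuals $E_x-\ell_k(x)$ of the other samples are independent Exp(1) variables.*

*(b) If Race$(Y)\subseteq U\subseteq Y$, then Race$(U)$ = Race$(Y)$.*

The central observation is that $\sqrt{\ell_k(x)}$ is the Euclidean norm of the vector

$$\big(\sqrt{s_1},\ \sqrt{s_2}\,d(x,\mathcal M_1),\ \dots,\ \sqrt{s_k}\,d(x,\mathcal M_{k-1})\big).$$

Each function $d(\cdot,\mathcal M_j)$ is 1-Lipschitz. So, whichever codewords were drawn,

$$\big|\sqrt{\ell_k(x)}-\sqrt{\ell_k(y)}\big|\le\lambda_k\,d(x,y).\tag{5}$$

Distances to the codebook only decrease, and a load never exceeds its priority. Hence, for $k\ge2$,

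$$\lambda_k\,d(x,\mathcal M_{k-1})\le\sqrt{\ell_k(x)}\le a_x,\tag{6}$$

with equality on the right for $\mu_1,\dots,\mu_k$. The winners are thus points where a Lipschitz function touches $a$ from below.

**Lemma IV.2** *Let $\mathcal C$ be a nonempty set of fewer than K points. Let $g$ be $\nu$-Lipschitz, with $\nu\,d(y,\mathcal C)\le g(y)\le a_y$ for all $y\in Y$. Then $\nu\le\lambda^\star(Y)$, and every $x\in Y$ with $g(x)=a_x$ lies in $F_\nu(Y)$. In particular, every sketch of $Y$ contains Race$(Y)$.*

Next, merging does not degrade a sketch.

**Lemma IV.3** *At all times, the state of node $i$ is a sketch of $Y^{(i)}$.*

To bound the size of a sketch, we let the race run for more than K steps. A constant fraction of its winners are far apart, which bounds the critical slope. At twice that slope, the winners dominate all but a few samples.

**Lemma IV.4** *For every fixed dataset $Y$ and every integer $r\ge4K$,*

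$$\mathbb P\big[\,|F_{2\lambda^\star(Y)}(Y)|>2000\,r\,\big]\le3e^{-r/8}.$$

These four lemmas give our main result.

**Theorem IV.5** *Fix any dataset, any split of it and any network.*

*(a) Almost surely, under every schedule and at all times, the codebook of node $i$ is Race$(Y^{(i)})$. It equals the centralized K-means++ codebook Race$(X)$ as soon as $Y^{(i)}$ contains the at most K samples of Race$(X)$.*

*(b) If the schedule is independent of the priorities, each message holds $O(K)$ samples in expectation. With probability at least $1-\delta$, any $Q$ given messages each hold $O(K+\log(Q/\delta))$ samples. The constants are absolute.*

Zero mismatch therefore takes only the time needed to spread K rumors. We evaluate this time in the *uniform model* of [1], where $N\ge2$ and each message goes from $i$ to $j$ for an independent, uniformly random pair $i\ne j$. The constant 2 below is the classical one for asynchronous flooding [24].

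**Theorem IV.6** *In the uniform model:*

*(a) With probability at least $1-\delta$, all nodes hold Race$(X)$ once $NM$ messages have been exchanged, where*

$$M=2\ln N+2\ln(K/\delta)+7.$$

*(b) Consider any protocol, with messages of any size, stopped after at most $N(2\ln N-9)$ messages. There is a dataset with $\Phi^\star=0$ on which, with probability at least $2/5$, some node has a codebook of positive error.*

A stream and a star network are particular schedules.

**Corollary IV.7** *K-means++ can be sampled exactly in one pass over a fixed stream of $n\ge K$ samples. The memory holds $O(K)$ samples in expectation at each moment, and $O(K+\log(n/\delta))$ samples throughout with probability at least $1-\delta$. In $\mathbb R^D$ the expected time is $O(nK(D+\log K))$. K-means++ can also be sampled exactly in one round, in which each node sends a coordinator $O(K)$ samples in expectation.*

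The expected memory is optimal up to a constant, since the output alone has K samples.

## V. EXTENSIONS

### A. Messages of fixed size

The sizes in Theorem IV.5(b) are random, and their bound needs a schedule that ignores the priorities. A logarithmic factor and a small failure probability remove both restrictions.

Fix integers $m$ and $B$. For $x\in S$, let $\rho(x)$ be the $m$-th smallest distance from $x$ to a sample of $S$ with lower priority. Set $\rho(x)=\infty$ if there are fewer than $m$ such samples. Replace Reduce by the following rule:

> While $|S|>B$, delete a sample of lowest score $\rho(x)/a_x$ and recompute the scores.

This score resembles the density peak score of [25], with random priorities in place of densities.

**Theorem V.1** *For every $\delta\in(0,1)$ there are $m=O(\log(K/\delta))$ and $B=O(K\log(K/\delta))$ with the following property. For every fixed dataset $X$, with probability at least $1-\delta$, the rule deletes no sample of Race$(X)$ from any subset of $X$. On this event, every node that has heard of these samples outputs Race$(X)$, even if the schedule depends on the priorities.*

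### B. Near-optimal codebooks

A sketch also answers a query about a codebook that is chosen after the broadcast.

**Lemma V.2** *Let $\mathcal C$ be a nonempty set of fewer than K points with $\Phi(\mathcal C)>0$. Every sketch of $X$ contains the minimizer of $E_x/d(x,\mathcal C)^2$ over $X$. If $\mathcal C$ is independent of the priorities, this minimizer has law $d(x,\mathcal C)^2/\Phi(\mathcal C)$, and the minimum is exponential with mean $1/\Phi(\mathcal C)$.*

If the nodes gossip several independent sketches together, they can all make the same exact draws and the same error estimates without further messages. The sampling arguments of [26], [27] then give the following result.

**Theorem V.3** *Let $X\subset\mathbb R^D$ and $\varepsilon\in(0,1)$, and let the schedule be independent of the priorities. There is a protocol whose messages hold $O(K^2\varepsilon^{-3}\log^2(K/\varepsilon))$ samples in expectation, such that all nodes that have heard of $X$ output the same codebook of at most K codewords. With probability at least $3/4$, its error is at most $(1+\varepsilon)\Phi^\star$. Each node examines $\exp(O(K\varepsilon^{-1}\log(K/\varepsilon)))$ candidate codebooks.*

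*In the uniform model, $4\ln N+2\ln(1/\delta)+7$ messages per node on average suffice for all nodes to hear of $X$ with probability at least $1-\delta$.*

## VI. CONCLUSION

We showed that K-means++ can be computed exactly from a sketch of O(K) samples in expectation, and that merging sketches repeatedly and in any order does not affect the result. A network thus reaches zero mismatch with centralized K-means++ in the time needed to spread K rumors. This time does not depend on the number of samples, their dimension or any margin.

We did not optimize the constant in Lemma IV.4, and we ran no experiments, so the practical size of the sketch remains to be measured. We also leave open whether the factor $\log K$ in Theorem V.1 is necessary.

## APPENDIX A: PROOFS

### A. Proof of Lemma IV.1 (law of the race)

We use a standard property of exponential variables. Let the $R_x$ be independent Exp(1) variables, and let the rates $w_x\ge0$ have sum $w>0$. Then $s=\min_xR_x/w_x$ is exponential with mean $1/w$. The minimizer is independent of $s$ and equals $x$ with probability $w_x/w$. Given both, the other variables $R_x-sw_x$ are independent Exp(1).

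Apply this first with $R_x=E_x$ and $w_x=1$. At step $k\ge2$, apply it conditionally on the past to the samples that have not won, with $R_x=E_x-\ell_{k-1}(x)$ and $w_x=d(x,\mathcal M_{k-1})^2$. This gives (2) and the claim on residuals. The increment $L_k-L_{k-1}=s_kw$ is Exp(1) given the past, where $L_0=0$. This proves (a).

For (b), suppose that the two races agree up to step $k-1$. Their loads then agree on $U$. The minimizer over $Y$ at step $k$ lies in $U$, so it is also the minimizer over $U$. If the race on $Y$ stops early, so does the race on $U$. ∎

### B. Proof of Lemma IV.2 (winners are never dominated)

Among any K samples of $Y$, two samples $x,y$ have the same nearest point in $\mathcal C$. For them,

$$\nu\,d(x,y)\le\nu\,d(x,\mathcal C)+\nu\,d(y,\mathcal C)\le a_x+a_y.$$

Hence $\nu\le\lambda^\star(Y)$. If $g(x)=a_x$, then for every $y\in Y$,

$$a_x\le g(y)+\nu\,d(x,y)\le a_y+\nu\,d(x,y),$$

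so $x\in F_\nu(Y)$.

Let $k$ be the last step of the race. If $k=1$, the only winner has the lowest priority and cannot be dominated. Otherwise, (5) and (6) allow us to take $g=\sqrt{\ell_k}$, $\nu=\lambda_k$ and $\mathcal C=\mathcal M_{k-1}$. All winners then lie in $F_{\lambda_k}(Y)$, which is contained in $F_\lambda(Y)$ for every $\lambda\ge\lambda^\star(Y)$. ∎

### C. Proof of Lemma IV.3 (merging sketches)

We prove the following claim.

> If $\lambda_0\ge\lambda^\star(Y)$ and $F_{\lambda_0}(Y)\subseteq U\subseteq Y$, then Reduce$(\lambda_0,U)$ is a sketch of $Y$.

The hypothesis holds at initialization. It also holds when sketches of $Y'$ and $Y''$, with slopes $\lambda'$ and $\lambda''$, are merged. Indeed, let $Y=Y'\cup Y''$ and $\lambda_0=\min(\lambda',\lambda'')$. Monotonicity gives $\lambda_0\ge\lambda^\star(Y)$ and $F_{\lambda_0}(Y)\subseteq F_{\lambda'}(Y')\cup F_{\lambda''}(Y'')$. The lemma thus follows from the claim by induction.

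*The fronts agree.* Let $\nu\le\lambda_0$. By transitivity and finiteness, every $x\in Y$ is equal to, or dominated at slope $\nu$ by, some $x'\in F_\nu(Y)\subseteq U$. Hence $F_\nu(U)=F_\nu(Y)$.

*The critical slopes agree.* Clearly $\lambda^\star(U)\ge\lambda^\star(Y)$. Suppose that $\nu=\lambda^\star(Y)$ is finite, and let $P$ attain (4). Replace each $x\in P$ by $x'$ as above. For distinct $x,y\in P$,

$$\nu\,d(x',y')\ge\nu\,d(x,y)-(a_x-a_{x'})-(a_y-a_{y'})\ge a_{x'}+a_{y'}>0.$$

The replacements are K distinct samples of $U$, and they show that $\lambda^\star(U)\le\nu$.

*The scan is accurate within a factor 2.* At the largest listed value, the scan keeps one sample per location. So line 2 applies exactly when $\lambda^\star(U)=\infty$.

A success at $\nu$ implies $\nu\ge\lambda^\star(U)$. Now suppose that the scan fails at $\nu$. Every $x\in U$ has a kept sample $p$ with $\nu\,d(x,p)<a_x+a_p\le2a_x$. Among any K samples, two share the same $p$, and they satisfy $\nu\,d(x,y)<2(a_x+a_y)$. A failure therefore implies $\nu<2\lambda^\star(U)$.

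For the two values found in line 3, the scan fails on the whole interval $[\nu^-,\nu)$. Hence $\lambda^\star(U)\le\nu\le2\lambda^\star(U)$. The returned slope $\min(\lambda_0,\nu)$ satisfies the same bounds, which proves the claim. ∎

### D. Proof of Lemma IV.4 (size of a sketch)

If $Y$ has at most $r$ locations, every front has at most $r$ samples. Otherwise, run the race on $Y$ for $r$ steps. Lemma IV.1(a), (5) and (6) apply to this longer race. For $k\ge2$, write $d_k=d(\mu_k,\mathcal M_{k-1})$.

*Most steps are regular.* Call step $k\ge2$ *irregular* if

$$\ell_{k-1}(\mu_k)>4L_{k-1}\,s_k\,d_k^2.$$

Condition on the first $k-1$ steps. Let $w=\sum_{x\in Y}d(x,\mathcal M_{k-1})^2$ and $V=\ell_{k-1}(\mu_k)/d_k^2$. By (2), $\mathbb E V\le L_{k-1}/w$. The variable $ws_k$ is Exp(1) and is independent of $\mu_k$. Since $\mathbb P[ws_k<v]\le v$, step $k$ is irregular with conditional probability at most

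$$\mathbb E\left[\frac{wV}{4L_{k-1}}\right]\le\frac14.$$

The number of irregular steps is therefore stochastically dominated by a Binomial$(r,1/4)$ variable. It exceeds $r/2$ with probability at most $e^{-r/8}$. Moreover,

$$\mathbb P[L_r>2r]\le e^{-r}\,\mathbb E e^{L_r/2}=(2/e)^r\le e^{-r/8}.$$

Assume from now on that neither event occurs. Both are determined by $(\mu_k,s_k)_{k\le r}$.

*The critical slope is at most $13\lambda_r$.* Since $s_2+\dots+s_r=\lambda_r^2$, fewer than $r/4$ steps $k\ge2$ have $s_k>4\lambda_r^2/r$. Discard these steps and the irregular ones. At least $r/4\ge K$ steps remain, counting step 1. For each remaining $k\ge2$,

$$E_{\mu_k}=\ell_{k-1}(\mu_k)+s_kd_k^2\le(8r+1)\,s_kd_k^2\le36\,\lambda_r^2d_k^2.$$

For $j<k$, (5) gives $a_{\mu_j}\le a_{\mu_k}+\lambda_rd(\mu_j,\mu_k)$, and we have $d_k\le d(\mu_j,\mu_k)$. Therefore

$$a_{\mu_j}+a_{\mu_k}\le13\,\lambda_r\,d(\mu_j,\mu_k).$$

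The winners of the remaining steps show that $\lambda^\star(Y)\le13\lambda_r$.

*Few other samples survive.* Let $x\in F_{2\lambda^\star(Y)}(Y)$ be a sample that has not won, and let $\mu$ be its nearest winner. Since $\mu$ does not dominate $x$, (5) and (6) give

$$a_x\le a_\mu+26\lambda_rd(x,\mu)\le\sqrt{\ell_r(x)}+27\lambda_rd(x,\mu)\le28\sqrt{\ell_r(x)}.$$

Thus $E_x-\ell_r(x)\le783\,\ell_r(x)$. By Lemma IV.1(a), these last events are independent given the race, and their probabilities sum to at most $783L_r\le1566r$. By Chernoff's bound, more than $1999r$ of them occur with probability at most $e^{-r}$.

Adding the $r$ winners, and summing the three failure probabilities, proves the lemma. ∎

### E. Proof of Theorem IV.5 and Corollary IV.7 (zero mismatch)

By Lemmas IV.2 and IV.3, the set $S$ held by node $i$ satisfies Race$(Y^{(i)})\subseteq S\subseteq Y^{(i)}$. Lemma IV.1(b) gives Race$(S)$ = Race$(Y^{(i)})$. If Race$(X)\subseteq Y^{(i)}$, the same lemma gives Race$(Y^{(i)})$ = Race$(X)$. This proves (a).

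For (b), condition on the schedule. Each message is then a sketch of a fixed set $Y$, so its samples lie in $F_{2\lambda^\star(Y)}(Y)$. Summing the tail in Lemma IV.4 bounds its expected size. For $Q$ messages, apply a union bound with $r=\max(4K,\lceil8\ln(3Q/\delta)\rceil)$.

For the corollary, read the stream in blocks of K samples and merge each block into the current sketch. The memory bounds follow as in (b). On $u$ samples, Reduce computes $O(u^2)$ distances, sorts $O(u^2)$ ratios and makes $O(\log u)$ scans. Its cost is $O(u^2(D+\log u))$. By Lemma IV.4 this is $O(K^2(D+\log K))$ in expectation, and there are $\lceil n/K\rceil$ blocks. The final race takes expected time $O(K^2D)$.

In the one-round version, the coordinator merges the $N$ local sketches and runs the race. ∎

### F. Proof of Theorem IV.6 (number of exchanged messages)

Let $T$ be the number of messages until all nodes have heard of a given node. As in [1], $T$ is a sum of independent geometric variables with parameters

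$$p_j=\frac{j(N-j)}{N(N-1)},\qquad1\le j<N.$$

Put $u_j=1/(Np_j)=\frac{N-1}{N}\big(\frac1j+\frac1{N-j}\big)$. Then

$$u_j\le1,\qquad2\ln N-1\le\sum_ju_j\le2\ln N+2,\qquad\sum_ju_j^2<7.$$

(a) A geometric variable of parameter $p$ is stochastically dominated by $1+\xi/p$, where $\xi$ is Exp(1). So $T/N$ is stochastically dominated by $1+\sum_ju_j\xi_j$, with independent $\xi_j$. Using $-\ln(1-u/2)\le u/2+u^2/4$ for $0\le u\le1$, we get

$$\mathbb P[T>NM]\le\exp\Big(\ln N+\frac{11}4-\frac{M-1}2\Big)\le\frac\delta K.\tag{7}$$

The at most K nodes that own the samples of Race$(X)$ are independent of the schedule. A union bound over these nodes and Theorem IV.5(a) finish the proof.

(b) On the real line, give every node the samples $2,\dots,K$. Give node 1 one more sample $b$, chosen uniformly in $\{0,1\}$. The only codebook of zero error is $\{b,2,\dots,K\}$.

The variable $T/N$ has mean at least $2\ln N-1$ and variance less than 7. By Chebyshev's inequality, with probability at least $57/64$ some node has not heard of node 1 when the protocol stops. Given the schedule, the output of such a node is independent of $b$, so it is wrong with probability at least $1/2$. For one of the two values of $b$, the failure probability is thus at least $57/128>2/5$. ∎

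### G. Proof of Theorem V.1 (messages of fixed size)

Let $L=2K+2\ln(3/\delta)$ and $B=mK+\lceil32L\rceil$. Let $\mathcal C$ minimize $\Phi$ among the nonempty sets of fewer than K samples of $X$. Define the deterministic slope $\lambda=\sqrt{L/\Phi(\mathcal C)}$, which may be infinite. We exclude three events, each of probability at most $\delta/3$.

*A winner lies outside $F_\lambda(X)$.* By Lemma IV.2, this cannot happen if $\lambda=\infty$. Otherwise the race makes K steps, and summing the squares in (6) gives $\lambda_K^2\Phi(\mathcal C)\le L_K$. All winners lie in $F_{\lambda_K}(X)$, and

$$\mathbb P[\lambda_K>\lambda]\le\mathbb P[L_K>L]\le2^Ke^{-L/2}\le\delta/3.$$

*More than $32L$ samples are outer.* Call $x$ *outer* if $a_x\le4\lambda\,d(x,\mathcal C)$. These events are independent, and their probabilities sum to at most $16L$. By Chernoff's bound, more than $32L$ of them occur with probability at most $e^{-16L/3}\le\delta/3$.

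*A sample of $F_\lambda(X)$ has at least $m$ neighbors.* Call $y$ a *neighbor* of $x$ if $a_y<a_x$ and $\lambda\,d(x,y)\le a_x/2$. Take two samples that are not outer and have the same nearest point in $\mathcal C$. The one of lower priority is a neighbor of the other. This gives the following counting bound.

> (∗) In any $S\subseteq X$, at most $jK$ samples that are not outer have fewer than $j$ neighbors in $S$.

Condition on $E_x$ and on the set of neighbors of $x$ in $X$. Their priorities are independent exponentials truncated to $[0,E_x]$. Each is below $E_x/4$ with probability at least $1/4$, and such a neighbor dominates $x$. So a sample with $j$ neighbors lies in $F_\lambda(X)$ with conditional probability at most $(3/4)^j$.

By (∗), the expected number of samples with exactly $j$ neighbors is at most $(j+1)K+16L$. The third event thus has probability at most

$$\sum_{j\ge m}(3/4)^j\big((j+1)K+16L\big).$$

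This is at most $\delta/3$ for some $m=O(\log(K/\delta))$.

Suppose that none of the three events occurs, and let $S\subseteq X$ have more than $B$ samples. By (∗), some sample has at least $m$ neighbors in $S$, so its score is at most $1/(2\lambda)$. Every winner has fewer than $m$ neighbors, so its score exceeds $1/(2\lambda)$. No winner is deleted, and Lemma IV.1(b) gives the claim on outputs. ∎

### H. Proof of Lemma V.2 and Theorem V.3 (near-optimal codebooks)

For the lemma, apply Lemma IV.2 with $\nu=\min_xa_x/d(x,\mathcal C)$ and $g=\nu\,d(\cdot,\mathcal C)$. The two laws follow from the property of exponentials recalled in part A.

For the theorem, set

$$\alpha=160(\ln K+2),\quad\eta=\frac\varepsilon{100},\quad p=\Big\lceil\frac1\eta\Big\rceil,\quad\beta=\frac\eta{\alpha K},\quad q=\Big\lceil\frac{8(p+\ln(20K))}\beta\Big\rceil.$$

The nodes gossip $1+q+q'$ sketches with independent priorities, where $q'$ is fixed below. Each sketch uses the parameter $K+1$, so that Lemma V.2 applies to codebooks of K codewords. A node decodes as follows.

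1. From the first sketch it extracts the first K winners, which form a codebook $\mathcal A$. If $\Phi(\mathcal A)=0$, which it can detect by Lemma V.2, it outputs $\mathcal A$.
2. From the next $q$ sketches it obtains independent draws of law $d(x,\mathcal A)^2/\Phi(\mathcal A)$. Let $Z$ consist of $\mathcal A$ and these draws.
3. It lists all codebooks whose K codewords are each a mean of $p$ elements of $Z$, with repetition allowed.
4. For each listed $\mathcal C$, it averages $\min_xE_x/d(x,\mathcal C)^2$ over the last $q'$ sketches. It outputs the codebook with the largest average, breaking ties lexicographically.

For a node that has heard of $X$, all these quantities depend only on $X$ and the priorities. All such nodes therefore agree. If $\Phi^\star=0$ then $\Phi(\mathcal A)=0$, so assume $\Phi^\star>0$.

By the guarantee of [2] and Markov's inequality, $\Phi(\mathcal A)\le\alpha\Phi^\star$ with probability at least $19/20$. Fix such an $\mathcal A$.

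*The list contains a good codebook.* Let $O_1,\dots,O_K$ be optimal clusters, with means $o_k$. Call $x\in O_k$ *far* if

$$d(x,\mathcal A)^2\ge\frac{\eta\Phi^\star}{K|O_k|}.$$

Put $x'=x$ if $x$ is far. Otherwise let $x'$ be its nearest codeword in $\mathcal A$.

A draw in step 2 equals any given far $x\in O_k$ with probability at least $\beta/|O_k|$. For fixed $k$, each draw can therefore be generated as follows. With probability $\beta$, pick a uniform $x\in O_k$, and return it if it is far. In all other cases, draw from the remaining probability mass. We realize these K descriptions together by making them conditionally independent given the draws.

By Chernoff's bound and a union bound, every cluster gets at least $p$ uniform picks with probability at least $19/20$. Complete any shorter sequence with independent uniform picks. Let $\bar x_k$ be the mean of the first $p$ picks in $O_k$, and let $\bar x'_k$ be the mean of their images $x'$. When no completion is needed, the codebook $\{\bar x'_k\}$ is on the list.

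The error of this codebook is at most $\Phi^\star+\sum_k|O_k|\,\|\bar x'_k-o_k\|^2$. We also have

$$\sum_k|O_k|\,\|\bar x'_k-\bar x_k\|^2\le\eta\Phi^\star,\qquad\mathbb E\sum_k|O_k|\,\|\bar x_k-o_k\|^2=\frac{\Phi^\star}p.$$

The expected excess over $\Phi^\star$ is thus at most $4\eta\Phi^\star$. By Markov's inequality, the excess is at most $0.4\,\varepsilon\Phi^\star$ with probability at least $9/10$.

*Step 4 selects a good codebook.* The list has at most $(K+q)^{Kp}$ entries, and it is independent of the last $q'$ sketches. For each entry, step 4 averages $q'$ independent exponentials of mean $1/\Phi(\mathcal C)$. By Chernoff's bound, for some $q'=O(\varepsilon^{-2}Kp\log(K+q))$, all averages are within a factor $1\pm\varepsilon/10$ of their means with probability at least $19/20$.

The four failure probabilities sum to $1/4$. Outside these events, the output has error at most

$$(1+0.4\,\varepsilon)\,\frac{1+\varepsilon/10}{1-\varepsilon/10}\,\Phi^\star\le(1+\varepsilon)\Phi^\star.$$

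There are $O(K\varepsilon^{-3}\log^2(K/\varepsilon))$ sketches, each of expected size $O(K)$. The number of messages follows from (7) with $N$ in place of $K$, and a union bound over all nodes. ∎
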